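# Optimal Size of Multidimensional Histograms for Range Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram estimates the selectivity of range queries from the record counts of a few boxes. We determine how many boxes are needed on $d$ attributes, for every fixed $d\ge2$, when the boxes may be chosen optimally for the data.

First, we consider classical histograms, which partition the domain and store an average per bucket. In the worst case they need $\Theta(\epsilon^{-d})$ buckets for additive error $\epsilon$, whether we take the mean, the root-mean-square or the maximum error over all ranges. For maximum error $\epsilon$ they need $\Theta(\epsilon^{-d/2})$ buckets on *every* smooth density whose $d$ partial derivatives are all nonzero at some point. From five attributes on, a random sample is therefore asymptotically better than the best classical histogram on each such density.

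Second, we let buckets nest, overlap and store moments of bounded degree, and we combine their statistics by maximum entropy or least squares. If each point lies in at most $Q$ minimal buckets, the worst-case number of buckets is $\epsilon^{-\gamma(d,Q)}$ up to polylogarithmic factors, where $\gamma(d,Q)$ is the value of a covering problem on the simplex. We show that $\gamma(2,Q)=1+1/Q$, and that $\gamma(d,Q)=\Theta(d/\log Q)$ for $2\le Q\le2^d$. Thus only overlap exponential in $d$ removes the dimension from the exponent.

## 1 Introduction

Query optimizers and approximate query engines estimate the number of records in a range from a small summary, very often a histogram. Gilbert, Kotidis, Muthukrishnan and Strauss [9] asked for the best range estimates obtainable in a given space. For one attribute they showed how to find the histogram that minimizes the sum-squared error over all ranges, and faster approximations followed [14]. They left several attributes for further study. They also asked how much is gained by storing richer statistics in a bucket, or values other than the true averages.

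For several attributes there are many designs: partitions [12, 16], buckets with holes [3], and bucket counts reconciled by maximum entropy [18]. Experience says that their accuracy falls quickly with the dimension; see the survey [5]. Optimal partitions are hard to compute even in the plane [13], so it is fair to wonder whether the heuristics are to blame. Space is not the obstacle. For fixed $d$, a well-chosen set of $\epsilon^{-1}\log^{O(1)}(1/\epsilon)$ points answers every range to within $\epsilon$ [15], and work on unrestricted summaries and point sets now concerns the logarithmic factors [19, 20].

Here we study the accuracy of the *best possible* histogram. The difficulty is that the buckets are chosen after the data are seen. A range cuts many buckets, and a clever choice of boundaries might make their errors cancel. We determine how far this can go. Throughout, $d\ge2$ is fixed and errors are additive errors in selectivity. Our contributions are as follows.

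1. **[Classical Histograms]**

   The worst-case number of buckets for error $\epsilon$ is $\Theta(\epsilon^{-d})$ (Theorem 11). The lower bound holds for the mean error over all ranges, and hence for the root-mean-square error that corresponds to the objective of [9].

   The dependence on $d$ is not confined to contrived data. On every $C^d$ density whose first partial derivatives are all nonzero at some point, such as a truncated Gaussian, the best $B$-bucket histogram has maximum error $\Theta(B^{-2/d})$ (Theorem 3).

2. **[Nested and Overlapping Histograms]**

   Our main result covers any family of boxes that store true counts, and possibly moments of bounded degree. Queries are answered by maximum entropy, least squares, or a similar convex rule. Let $Q$ bound the number of minimal buckets through a point. The worst-case number of buckets is $\epsilon^{-\gamma(d,Q)}$ up to polylogarithmic factors, for all $Q$ (Theorem 11). The exponent behaves as follows (Lemma 5).

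   | Overlap | Exponent $\gamma(d,Q)$ |
   |---|---|
   | $Q=1$ (partitions, trees, holes) | $d$ |
   | $Q=2$ | $d-\lfloor d^2/4\rfloor/d$ |
   | $2\le Q\le 2^d$ | $\Theta(d/\log Q)$ |
   | $Q\ge2^d$ | $1+\Theta(Q^{-1/(d-1)})$ |
   | any $Q$, with $d=2$ | $1+1/Q$ |

   Nesting and extra moments do not change the exponent, and the upper bound uses just $Q$ partitions. The lower bound extends to *arbitrary* answering procedures if the buckets are chosen deterministically from marginals and previously stored statistics (Theorem 12).

3. **[Smooth Data and Benchmarks]**

   The same exponent governs individual distributions. On every positive smooth density with a $d$-way interaction, $B$ bucket counts leave maximum error at least $B^{-2/\gamma(d,Q)}$, up to logarithmic factors. For least squares and fixed $Q$ this rate is attained (Theorem 13). In contrast, a single partition whose values and boundaries are both free needs only about $1/\epsilon$ buckets, as follows from [15].

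The closest earlier work that we know is by Cormode, Garofalakis and Shekelyan [6]. They study data-independent bins from which every range can be rebuilt up to a small volume. They obtain exponent $d$ for partitions and exponent 1 for unrestricted overlap, and they give a scheme of $d$ grids with exponent $(d+1)/2$. Data-dependent summaries with error guarantees appear in [17]. Our results give the exponent for every overlap. Our lower bounds also concern the error actually made by buckets fitted to the data, and we know of no earlier tight bounds of that kind.

**Map.** Section 2 gives the definitions, a warm-up, and the construction. Section 3 proves the lower bounds. Section 4 treats smooth data and compares histograms with other summaries. Section 5 concludes.

## 2 Histogram approach

The data form a nonnegative array $A$ on $\Omega=[n]^d$, scaled to have mean 1. We write $\langle F,H\rangle$ for the mean of $FH$ over $\Omega$, and $\mathrm{vol}(X)$ for the fraction of $\Omega$ that lies in $X$. The *mass* of $X$ is $s[X]=\langle A,1_X\rangle$. A *range*, or box, is a product of $d$ intervals.

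An estimated array $G$ answers the range $q$ by $\overline{s[q]}=\langle G,1_q\rangle$. We denote by
$$\mathrm{Err}_1\le \mathrm{Err}_2\le \mathrm{Err}_\infty$$
the mean, the root-mean-square and the maximum of $|s[q]-\overline{s[q]}|$ over all ranges. Thus $\mathrm{Err}_2^2$ is the sum-squared error of [9], normalized.

**Definition 1** *A* histogram of degree $r$ *is a set of $B$ ranges, called buckets. Each bucket $R$ stores the statistics $\langle A,1_R\,x_1^{e_1}\cdots x_d^{e_d}\rangle$ for $0\le e_i\le r$. The histogram has* overlap *at most $Q$ if, for every point $x$, at most $Q$ of the buckets containing $x$ are minimal under inclusion among the buckets containing $x$.*

Degree 0 means that only counts are stored. A family in which any two buckets are disjoint or nested has overlap 1. A union of $Q$ such families has overlap at most $Q$.

**Definition 2** *Let $\Phi$ be continuous on $[0,\infty)$ and infinitely differentiable on $(0,\infty)$, with $\Phi''>0$. The* $\Phi$-rule *answers queries from the nonnegative array $G$ that minimizes $\langle\Phi(G),1\rangle$ among those with mean 1 and the stored statistics.*

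Maximum entropy is $\Phi(t)=t\ln t$, and least squares is $\Phi(t)=t^2$. For a partition and degree 0, Jensen's inequality shows that every rule puts the bucket average in each cell. This is the *classical* histogram.

For smooth data, in Sections 2.1 and 4.1, we take $\Omega=[0,1]^d$, a density $A$, and degree 0. The definitions are unchanged, and $G$ is constant on the cells of the arrangement of the buckets.

Constants may depend on $d$, $r$ and $\Phi$, and on $A$ when one smooth density is under discussion. They depend on $Q$ only when $Q$ is said to be fixed. Logarithms are to base 2. Vectors are compared coordinatewise, and $|a|$ is the sum of the coordinates of $a$.

A brief overview may help. An estimate built by a $\Phi$-rule is flatter than the data. Its errors therefore correlate positively with $\Phi'(A)$, whatever the boundaries are. If $\Phi'(A)$ is a combination of ranges with small coefficients, the errors on ranges cannot all cancel. It remains to find how much flattening $B$ buckets must cause. The data can oscillate on boxes of many aspect ratios, and each bucket sees only some of them. Counting the aspect ratios seen by $Q$ buckets is a covering problem.

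### 2.1 A Warm-up: Classical Histograms on Smooth Data

Let $F$ be a $C^d$ function on the cube. Applying $F(x)=F(1)-\int_0^1F'(y)1[x\le y]\,dy$ in each variable writes $F$ as an integral of indicators of ranges. Hence
$$|\langle A-G,F\rangle|\le V(F)\,\mathrm{Err}_\infty,\qquad V(F)=\sum_{I\subseteq[d]}\int|\partial^IF(y_I,\mathbf 1)|\,dy_I. \tag{1}$$
Here $\partial^I$ differentiates once in each variable of $I$, and the other variables are set to 1. This is the argument behind the Koksma–Hlawka inequality [21].

**Theorem 3** *Let $A$ be a $C^d$ density on $[0,1]^d$ whose $d$ first partial derivatives are all nonzero at some point. The least $\mathrm{Err}_\infty$ of a classical histogram with at most $B$ buckets is $\Theta(B^{-2/d})$.*

**Proof.** The estimate $G$ is an orthogonal projection of $A$. So (1) gives
$$\|A-G\|_2^2=\langle A-G,A\rangle\le V(A)\,\mathrm{Err}_\infty .$$
Choose a cube $Z$ on which all $|\partial_iA|\ge c>0$. For a bucket $R$, the box $X=R\cap Z$ has a side of length $t\ge\mathrm{vol}(X)^{1/d}$. On each segment across $X$ parallel to that side, $G$ is constant and $A$ has variance at least $c^2t^2/12$. Summing over the buckets and using convexity,
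$$\|A-G\|_2^2\ge\frac{c^2}{12}\sum_R\mathrm{vol}(R\cap Z)^{1+2/d}\ge\frac{c^2}{12}\,\mathrm{vol}(Z)^{1+2/d}B^{-2/d}.$$

For the upper bound, use the regular grid with $k=\lfloor B^{1/d}\rfloor$ intervals per attribute. Then $|A-G|=O(1/k)$ everywhere. Only buckets cut by a range contribute to its error, and they have total volume at most $2d/k$. ∎

### 2.2 The Covering Exponent

Let $\Delta=\{y\in\mathbb R^d: y\ge0,\ |y|=1\}$. Think of $y\in\Delta$ as describing a box of volume $\epsilon$ with sides $\epsilon^{y_i}$. A grid with sides $\epsilon^{\beta_i}$ has $\epsilon^{-|\beta|}$ cells, and it is fine enough for that box when $y\le\beta$.

**Definition 4** *Vectors $\beta^1,\dots,\beta^Q\ge0$* cover *$\Delta$ if every $y\in\Delta$ satisfies $y\le\beta^j$ for some $j$. Let $\gamma(d,Q)$ be the minimum of $\max_j|\beta^j|$ over all such covers.*

Entries can be truncated at 1, so the minimum exists by compactness. It is nonincreasing in $Q$ and lies in $[1,d]$. We write $\gamma$ when $d$ and $Q$ are clear.

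**Lemma 5**

1. *$\gamma(d,1)=d$, $\ \gamma(2,Q)=1+1/Q$, and $\gamma(d,2)=d-\lfloor d^2/4\rfloor/d$.*
2. *If $2\le Q\le2^d$, then $d/(2\lceil\log Q\rceil)\le\gamma\le8d/\log Q$.*
3. *If $Q\ge2^d$, then $Q^{-1/(d-1)}\le\gamma-1\le40\,Q^{-1/(d-1)}$.*

**Proof.** We begin with two general bounds. The points of $\Delta$ below $\beta$ lie in a reflected copy of $\Delta$ scaled by $|\beta|-1$. Comparing volumes gives
$$\gamma-1\ge Q^{-1/(d-1)}\qquad\text{for all }Q.$$

Next, fix an integer $m\ge1$. The vectors $(k+\mathbf 1)/m$, for nonnegative integer vectors $k$ with $|k|=m-1$, cover $\Delta$. Indeed, the integers $\max\{\lceil my_i\rceil-1,0\}$ sum to at most $m-1$, and can be increased to such a $k$. Thus
$$\gamma\left(d,\tbinom{m+d-2}{d-1}\right)\le1+\frac{d-1}{m}. \tag{2}$$
The case $m=2$ corresponds to the scheme of [6].

*Part 1.* The two bounds give $\gamma(2,Q)$. A single vector must dominate every unit vector, which gives $\gamma(d,1)$.

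Now take a cover $\beta,\beta'$ with entries at most 1. There is a set $T$ of $t$ coordinates such that $\beta=1$ on $T$ and $\beta'=1$ off $T$. We may assume $0<t<d$, since otherwise one of the sums is $d$. Let $u$ be the least entry of $\beta$ off $T$, and $v$ the least entry of $\beta'$ on $T$. Covering the edge of $\Delta$ between these two coordinates forces $u+v\ge1$. Hence
$$\min\{d-|\beta|,\ d-|\beta'|\}\le\min\{(d-t)(1-u),\ tu\}\le t(d-t)/d.$$
Equality is attained by the cover whose remaining entries are $u=1-t/d$ and $v=t/d$. Take $t=\lfloor d/2\rfloor$.

*Part 2.* Let $y$ be the average of $k=\lceil\log Q\rceil$ independent random unit coordinate vectors. A vector $\beta$ of an optimal cover has at most $k\gamma$ entries that are $\ge1/k$. So $\Pr[y\le\beta]\le(k\gamma/d)^k$. Therefore $Q(k\gamma/d)^k\ge1$, which gives $\gamma\ge d/(2k)$.

For the upper bound, let $g=1+\lfloor(\log Q)/2\rfloor\le d$. In dimension $g$, the construction for (2) with $m=g$ gives a cover by at most $4^{g-1}\le Q$ vectors, each of sum at most 2. Split the $d$ coordinates into $g$ groups of size at most $\lceil d/g\rceil$, and repeat each entry throughout its group. The new vectors cover $\Delta$, since each coordinate of $y$ is at most the sum over its group. Their sums are at most $2\lceil d/g\rceil\le8d/\log Q$.

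*Part 3.* Let $z=Q^{1/(d-1)}$. If $z\le2e$, part 2 gives $\gamma-1\le7\le40/z$. Otherwise use (2) with $m=\lfloor(d-1)z/e\rfloor-(d-2)$. The binomial coefficient is at most $z^{d-1}=Q$, and $m\ge(d-1)z/(2e)$. So $\gamma-1\le2e/z$. ∎

### 2.3 From a Cover to a Histogram

We now turn a cover into $Q$ partitions adapted to the data. The ingredients are multilevel range structures [2] and the combination of grids of different aspect ratios [4]. What needs care is that one partition must serve many aspect ratios, each with its own quantiles.

Fix an optimal cover and an integer $L\ge1$. Put $k^j_i=\lfloor L\beta^j_i\rfloor+1$. The *levels* of attribute $i$ are $0$, the numbers $k^1_i,\dots,k^Q_i$, and $\infty$. For a finite level $l$, let $l^+$ be the next level.

Call a vector $l$ of finite levels *covered* if $l^+\le k^j$ for some $j$. If $l$ is not covered, then for every $j$ there is an $i$ with $l_i\ge k_i^j>L\beta^j_i$. Every nonnegative vector of sum at most 1 lies below some $\beta^j$. Therefore
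$$l\text{ not covered}\implies|l|>L. \tag{3}$$

**Theorem 6** *For every array $A$, every $Q$ and every $0<\epsilon\le1/2$, there are $Q$ partitions of $\Omega$ into boxes, with at most $(2Q)^{O(1)}\epsilon^{-\gamma(d,Q)}$ boxes in all, such that every nonnegative array $G$ with the same bucket counts as $A$ has $\mathrm{Err}_\infty\le\epsilon$.*

**Proof.** *Quantiles.* Let $C$ be a box in the first $i-1$ attributes, identified with the cylinder over it. For finite $l$, define a partition $\Pi(C,l)$ of attribute $i$ as follows. For each $j=1,\dots,2^l-1$, take the first value at which the cumulative mass within $C$ reaches $j2^{-l}s[C]$, and make that value a singleton interval. The gaps form the other intervals. Let $\Pi(C,\infty)$ consist of singletons.

These partitions become finer as $l$ grows, and $\Pi(C,l)$ has fewer than $2^{l+1}$ intervals. An interval $I\in\Pi(C,l)$ that is not a singleton satisfies $s[C\times I]\le2^{-l}s[C]$.

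Define *nodes* recursively, starting from the whole domain. A node of type $(l_1,\dots,l_i)$ is a box $C\times I$, where $C$ is a node of type $(l_1,\dots,l_{i-1})$, $l_i$ is a finite level, and $I\in\Pi(C,l_i)$. The nodes of any one type partition the domain.

*The partitions.* We build partition $j$ one attribute at a time. We maintain that each box made after $i$ attributes lies within one node of each type $(l_1,\dots,l_i)\le(k^j_1,\dots,k^j_i)$.

Given a box made after $i-1$ attributes, consider the at most $(Q+1)^{i-1}$ such nodes $C$ containing it. Cut the box along attribute $i$ by the common refinement of the partitions $\Pi(C,k_i^j)$. This preserves the invariant. The final number of boxes is at most
$$\prod_{i=1}^d(Q+1)^{i-1}2^{k_i^j+1}\le(Q+1)^{d^2}2^{\gamma L+2d}.$$

*Splitting a query.* We split $q=q_1\times\dots\times q_d$ into disjoint pieces, again one attribute at a time. Each piece comes with a node that contains it.

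Suppose $X$ is a piece in the first $i-1$ attributes, with node $C$. Consider the pairs $(l,I)$ with $l$ a finite level and $I\in\Pi(C,l)$, such that either $l=0$, or $I$ meets $q_i$ without being contained in it. There are at most $2Q+2$ pairs. For each, let $X_i$ be the union of the intervals of $\Pi(C,l^+)$ contained in $I\cap q_i$. Form the piece $X\times X_i$, with node $C\times I$.

The sets $X_i$ partition $q_i$: a value is assigned according to the first positive level at which its interval lies in $q_i$. Moreover $s[C\times I]\le2^{-l}s[C]$, because $I$ is not a singleton when $l>0$. We end with at most $(2Q+2)^d$ pieces. A piece whose node has type $l$ has mass at most $2^{-|l|}$.

*The error.* Suppose the type $l$ of a piece is covered, say $l^+\le k^j$. We claim that the piece is a union of buckets of partition $j$. Let $R$ be such a bucket that meets the piece, and suppose its first $i-1$ sides lie within those of the piece. Their product then lies in the node $C$ used at step $i$. By construction $R_i$ lies within one interval of $\Pi(C,k_i^j)$, and hence within one interval of $\Pi(C,l_i^+)$. As $R_i$ meets $X_i$, it lies in $X_i$. The claim follows by induction.

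So $G$ is exact on covered pieces. By (3), every other piece has mass below $2^{-L}$. Since $G\ge0$,
$$\overline{s[q]}\ge s[q]-(2Q+2)^d2^{-L}.$$
The complement of $q$ is a disjoint union of at most $2d$ ranges, and $G$ has the correct total. Hence $\mathrm{Err}_\infty\le2d(2Q+2)^d2^{-L}$. Take the least $L$ that makes this at most $\epsilon$. ∎

## 3 Lower Bounds

In this section the buckets are arbitrary. We first show that too few buckets leave some aspect ratio unseen on a large set. On that set we build a perturbation of the data that changes none of the stored statistics. We then show that the perturbation forces errors on ranges. Sections 3.1 and 3.2 apply to both arrays and densities.

### 3.1 Unresolved Shapes

Fix an integer $b\ge2$; for arrays, let $n$ be a power of $b$. A *$k$-interval* is one of the $b^k$ equal consecutive blocks of an attribute. A *shape* is a nonnegative integer vector $a$, with $b^{a_i}\le n$ in the case of arrays. An *$a$-cell* is a product of $a_i$-intervals. Arguments over many aspect ratios are familiar from indexing lower bounds [10].

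A bucket $R$ *resolves* $a$ at a point $x\in R$ if, for every $i$, the $a_i$-interval containing $x_i$ is not contained in $R_i$. Let $U_a$ be the set of points at which no bucket resolves $a$. We use three immediate facts.

- For given $R$ and $x$, the resolved shapes are closed under decreasing a coordinate and under coordinatewise maximum.
- A shape resolved at $x$ by some bucket is also resolved by a minimal bucket through $x$.
- On attribute $i$, at most two $a_i$-intervals meet $R_i$ without being contained in it. Hence
$$\mathrm{vol}\{x\in R: R\text{ resolves }a\text{ at }x\}\le2^db^{-|a|}. \tag{4}$$

**Lemma 7** *Consider $B$ buckets with overlap at most $Q$. Let $\ell>d$, with $b^\ell\le n$ for arrays, and let $M=\lfloor\gamma(d,Q)(\ell-d)\rfloor$. Outside a set of volume at most $2^d(M+1)^{d-1}Bb^{-M}$, every point lies in $U_a$ for some $a$ with $|a|=\ell$.*

**Proof.** Discard the points at which some bucket resolves a shape of sum $M$. There are at most $(M+1)^{d-1}$ such shapes, so (4) gives the stated volume.

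Suppose that every shape of sum $\ell$ is resolved at a remaining point $x$. Each minimal bucket through $x$ that resolves anything resolves exactly the shapes below some vector $m$, and $|m|<M$. For $y\in\Delta$, round $(\ell-d)y$ up and increase it to a shape of sum $\ell$. This shape lies below one of the vectors $m$. So at most $Q$ vectors $m/(\ell-d)$ cover $\Delta$, and all have sum less than $\gamma$. This is a contradiction. ∎

### 3.2 Invisible Perturbations

Call a function $\nu$ *invisible* to a histogram if

- $|\nu|\le1$,
- all the bucket statistics of $\nu$ are zero, and
- $\langle\nu,H\rangle=0$ for every $H$ that depends on at most $d-1$ attributes.

Adding a multiple of $\nu$ to the data changes neither the histogram nor any marginal on fewer than $d$ attributes.

Let $h=r+2$ and fix a shape $a$. Choose an $a$-cell uniformly at random. On its $i$th side choose $h$ independent uniform values $x_{i1},\dots,x_{ih}$, and let $u_{ij}\in[0,1]$ be their positions after that side is rescaled to unit length. These values form a *random grid* of $h^d$ points, each uniform on $\Omega$.

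For a function $f$ of attribute $i$, define
$$D_if=\det\big(1,\ u_{ij},\ \dots,\ u_{ij}^r,\ f(x_{ij})\big)_{j=1}^h=\sum_{j=1}^hw_{ij}f(x_{ij}).$$
The cofactors $w_{ij}$ are, up to sign, Vandermonde determinants of points in $[0,1]$, so $|w_{ij}|\le1$. Also $D_if=0$ if $f$ agrees on the side with a polynomial of degree at most $r$. Let $D=D_1\otimes\dots\otimes D_d$. For $r=0$ this is the mixed difference over the $2^d$ corners of a box.

**Lemma 8 (Cancellation Lemma)** *Let $U\subseteq U_a$, and let $\mathcal E$ be the event that the whole random grid lies in $U$.*

1. *$\Pr[\mathcal E]\ge\mathrm{vol}(U)^{h^d}$.*
2. *For every bounded $F$ there is an invisible $\nu$ with $\langle\nu,F\rangle=h^{-d}\,\mathbb E\big[|DF|\,1_{\mathcal E}\big]$.*

**Proof.** Part 1 is the standard count of complete partite subgraphs [8]. Within one cell, start with $1_U$ and replace the variables, one at a time, by $h$ independent copies, multiplying the resulting $h$ functions. By Jensen's inequality, each step produces a function whose mean is at least the $h$th power of the previous mean. One more use of Jensen's inequality averages over the cells.

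For part 2, let $\sigma=1_{\mathcal E}\,\mathrm{sign}(DF)$, and define $\nu$ by
$$\langle\nu,H\rangle=h^{-d}\,\mathbb E[\sigma\,DH]\qquad\text{for all }H.$$
The grid points are uniform and their weights are at most 1 in absolute value. So $|\langle\nu,H\rangle|\le\langle|H|,1\rangle$, which means that $|\nu|\le1$. If $H$ does not depend on some attribute, then $DH=0$.

Finally, let $H$ be $1_R$ times a stored monomial, and suppose $\mathcal E$ holds. If no grid point lies in $R$, then $DH=0$. Otherwise $R$ contains a grid point, which is in $U_a$. So some $R_i$ contains the entire $i$th side of the cell. The function $H$ is a product, and its $i$th factor is a polynomial of degree at most $r$ on that side. Again $DH=0$. ∎

The next lemma replaces the orthogonality used in the warm-up. For maximum entropy, it is a relative of the Pythagorean identity of [7].

**Lemma 9** *Suppose the values of $A$ lie in $[c_0,C_0]$, where $c_0>0$. Suppose $\nu$ is invisible and $\langle\nu,\Phi'(A)\rangle\ge\kappa$, where $0<\kappa\le1$. Then the estimate $G$ of the $\Phi$-rule satisfies*
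$$\langle A-G,\Phi'(A)\rangle\ge c\kappa^2,$$
*where $c>0$ depends only on $\Phi$, $c_0$ and $C_0$.*

**Proof.** Let $K$ be the maximum of $\Phi''$ on $[c_0/2,\,C_0+c_0/2]$, and let $t=\kappa\min\{c_0/2,1/K\}$. The array $A-t\nu$ is nonnegative and has the stored statistics. By the minimality of $G$ and Taylor's theorem,
$$\langle\Phi(G),1\rangle\le\langle\Phi(A-t\nu),1\rangle\le\langle\Phi(A),1\rangle-t\kappa+Kt^2/2\le\langle\Phi(A),1\rangle-t\kappa/2 .$$
By convexity, $\langle A-G,\Phi'(A)\rangle\ge\langle\Phi(A)-\Phi(G),1\rangle\ge t\kappa/2$. ∎

### 3.3 One Array That Is Hard for All Histograms

We need a function that is a cheap combination of ranges, and on which $D$ is usually large for each of many shapes.

Let $\mathcal A$ be a set of $S$ shapes, all of sum $\ell$, and let $n=b^{\ell+1}$. Let $p(u)=u^{r+1}(1-u)$ on $[0,1]$, extended with period 1. This function is 1-Lipschitz, takes values in $[0,1]$, and vanishes at the integers. Define
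$$\tau_k(x)=p(b^kx/n),\qquad\varphi_a(x)=\prod_{i=1}^d\tau_{a_i}(x_i),\qquad\varphi=\frac1S\sum_{a\in\mathcal A}\varphi_a .$$
Put
$$J=\tbinom h2+1,\qquad\eta=(2S)^{-h^d},\qquad\theta=\frac{\eta}{6dJ},\qquad b_0(S)=2Sh^d\theta^{-dJ}.$$
Note that $b_0(S)$ is a polynomial in $S$.

**Lemma 10**

1. *For every array $E$, $|\langle E,\varphi\rangle|$ is at most $b^\ell$ times the mean of $|\langle E,1_q\rangle|$ over all ranges $q$.*
2. *Suppose $b\ge b_0(S)$ and the sets $U_a$, $a\in\mathcal A$, together cover at least half of $\Omega$. Then some invisible $\nu$ has $\langle\nu,\varphi\rangle\ge b^{-2}$.*

**Proof.** For part 1, set $\omega(t)=\tau_k(t)-\tau_k(t+1)$ for $0\le t<n$, and $\omega(n)=0$. Then $|\omega(t)|\le b^k/n$. Since $\tau_k(0)=\tau_k(n)=0$, telescoping gives, for $x\in[n]$,
$$\sum_{0\le t<x\le t'\le n}\big(\omega(t')-\omega(t)\big)=x\,\tau_k(x)+(n+1-x)\tau_k(x)=(n+1)\tau_k(x).$$
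There are $n(n+1)/2$ intervals $(t,t']$. So $\tau_k$ is the average, over all intervals, of their indicators times coefficients of size at most $b^k$. Take products over the attributes, and average over $\mathcal A$.

For part 2, choose $a\in\mathcal A$ with $\mathrm{vol}(U_a)\ge1/(2S)$. Apply Lemma 8 with $U=U_a$, so that $\Pr[\mathcal E]\ge\eta$. We estimate the terms of $D\varphi$.

On an $a_i$-interval, $\tau_{a_i}$ equals $u^{r+1}-u^{r+2}$. Evaluating the two Vandermonde-type determinants gives
$$D_i\tau_{a_i}=\Big(1-\sum_ju_{ij}\Big)\prod_{j<j'}(u_{ij'}-u_{ij}).$$
Thus $D\varphi_a$ is a product of $dJ$ factors. Each $u_{ij}$ is uniform on at least $b$ equally spaced values. Conditioning on all variables but one, a given factor has absolute value below $\theta$ with probability at most $2\theta+1/b\le3\theta$. Hence, with probability at least $\eta-3dJ\theta=\eta/2$, both $\mathcal E$ holds and $|D\varphi_a|\ge\theta^{dJ}$.

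Now let $a'\ne a$ be another shape of $\mathcal A$. The sums are equal, so $a'_i<a_i$ for some $i$. On the $i$th side of the cell, $\tau_{a'_i}$ varies by at most $1/b$. Since $\sum_jw_{ij}=0$, we get $|D_i\tau_{a'_i}|\le h/b$. The other factors are at most $h$, so $|D\varphi_{a'}|\le h^d/b$.

On the event above, therefore,
$$|D\varphi|\ge\frac{\theta^{dJ}-Sh^d/b}{S}\ge\frac{\theta^{dJ}}{2S}\ge\frac{h^d}{b}.$$
Lemma 8 gives $\langle\nu,\varphi\rangle\ge\eta/(2b)\ge b^{-2}$. ∎

We can now define the hard array. Let
$$\alpha=\min\{1,\ \Phi'(3/2)-\Phi'(1),\ \Phi'(1)-\Phi'(1/2)\},$$
and define $A$ by
$$\Phi'(A)=\lambda+\alpha\varphi .$$
For $\lambda\in[\Phi'(1)-\alpha,\ \Phi'(1)]$, all entries of $A$ lie in $[1/2,3/2]$. By continuity, some $\lambda$ in this interval gives mean 1. The array does not depend on the buckets.

Suppose a histogram satisfies the hypothesis of Lemma 10(2). Then Lemma 9 applies with $\kappa=\alpha b^{-2}$. The constant $\lambda$ drops out, because $A$, $G$ and $\nu$ have means 1, 1 and 0. With Lemma 10(1) we obtain
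$$\mathrm{Err}_1\ge c_1b^{-\ell-4}, \tag{5}$$
where $0<c_1\le1$ depends only on $\Phi$.

**Theorem 11** *Fix $d\ge2$, a degree $r\ge0$, a $\Phi$-rule, and one of the three error measures. Let $B_Q(\epsilon)$ be the least $B$ such that every array, for every $n$, has a histogram with at most $B$ buckets, overlap at most $Q$, and error at most $\epsilon$.*

1. *There is a constant $C$ such that, for all sufficiently small $\epsilon$ and all $Q\ge1$,*
$$\frac{\epsilon^{-\gamma(d,Q)}}{\log^C(1/\epsilon)}\le B_Q(\epsilon)\le\epsilon^{-\gamma(d,Q)}\log^C(1/\epsilon).$$
*For each $\epsilon$, one array with $n\le1/\epsilon$ and entries in $[1/2,3/2]$ gives the lower bound for all $Q$.*

2. *For fixed $Q$, $B_Q(\epsilon)=O(\epsilon^{-\gamma(d,Q)})$. If $Q=1$ or $d=2$, then $B_Q(\epsilon)=\Theta(\epsilon^{-\gamma(d,Q)})$. In particular, classical histograms need $\Theta(\epsilon^{-d})$ buckets in the worst case.*

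**Proof.** *Upper bounds.* Theorem 6 applies to the estimate of every $\Phi$-rule, in every degree. This settles fixed $Q$, and for $Q=1$ the histogram is a partition.

For general $Q$, let $m=\lceil\log(1/\epsilon)\rceil$ and $Q_0=\binom{m+d-2}{d-1}\le m^{d-1}$. If $Q\le Q_0$, the factor $(2Q)^{O(1)}$ in Theorem 6 is polylogarithmic. If $Q>Q_0$, use only $Q_0$ partitions. By (2), $\epsilon^{-\gamma(d,Q_0)}\le2^{d-1}/\epsilon$, which suffices because $\gamma(d,Q)\ge1$.

*The general lower bound.* Let $b=\lceil b_0((m+1)^{d-1})\rceil$, which is polylogarithmic in $1/\epsilon$. Let $\ell$ be the largest integer with $c_1b^{-\ell-4}>\epsilon$. For small $\epsilon$ we have $d<\ell\le m$, and
$$n=b^{\ell+1}\le1/\epsilon,\qquad b^\ell\ge c_1/(\epsilon b^5).$$
Let $\mathcal A$ contain all shapes of sum $\ell$. Then $S\le(m+1)^{d-1}$, so $b\ge b_0(S)$. With $M$ as in Lemma 7, suppose that
$$B\le\frac{b^M}{2^{d+1}(M+1)^{d-1}}. \tag{6}$$
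By that lemma, the sets $U_a$ cover half of $\Omega$. Then (5) gives $\mathrm{Err}_1>\epsilon$. Since $M\ge\gamma(\ell-d)-1$ and $\gamma\le d$, the right side of (6) is at least $\epsilon^{-\gamma}/\log^C(1/\epsilon)$.

*The case $Q=1$.* Let $\mathcal A$ consist of $\ell$ times the $d$ unit vectors. Now $b=\lceil b_0(d)\rceil$ is a constant, and we choose $\ell$ as before. If all these shapes are resolved at $x$, the unique minimal bucket through $x$ resolves $(\ell,\dots,\ell)$. By (4), such points have volume at most $2^dBb^{-d\ell}$. So error at most $\epsilon$ requires $B>b^{d\ell}/2^{d+1}=\Omega(\epsilon^{-d})$.

*The case $d=2$.* Let $b=\lceil b_0(Q+1)\rceil$, and let $\ell$ be the largest multiple of $Q$ with $c_1b^{-\ell-4}>\epsilon$. Use the $Q+1$ shapes $(j\ell/Q,\ \ell-j\ell/Q)$, for $0\le j\le Q$. If all are resolved at $x$, one minimal bucket resolves two of them. It then resolves their maximum, whose sum is at least $\ell(1+1/Q)$. Such points have volume at most $4(Q+1)^2Bb^{-\ell(1+1/Q)}$. So error at most $\epsilon$ requires $B=\Omega(\epsilon^{-1-1/Q})$. ∎

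The lower bounds remain true if $G$ is also required to match all marginals of $A$ on $d-1$ attributes. The competitor $A-t\nu$ in Lemma 9 matches them too.

### 3.4 Arbitrary Answering Procedures

If both the boundaries and the answering procedure are unrestricted, the boundaries themselves can serve as storage. Theorem 11 restricts the procedure. We can instead restrict how the boundaries are found.

Call a summary method *count-driven* if it is deterministic and chooses its buckets one at a time, using only the marginals on $d-1$ attributes and the statistics of the buckets already chosen. It keeps all these buckets. It may answer queries by any function of this information. Data-independent buckets are a special case.

**Theorem 12** *Fix $d\ge2$ and $r\ge0$, and let $\epsilon$ be sufficiently small. Consider count-driven methods of degree $r$ and overlap at most $Q$ that have error at most $\epsilon$ on all arrays with entries in $[1/2,3/2]$. For each of the three error measures, the least worst-case number of buckets is $\epsilon^{-\gamma(d,Q)}$, up to a factor $\log^{O(1)}(1/\epsilon)$.*

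**Proof.** Choose $b$, $\ell$ and $n$ as in the general lower bound of Theorem 11, and run the method on the constant array. If its buckets satisfy (6), Lemma 10 gives an invisible $\nu$ with $\langle\nu,\varphi\rangle\ge b^{-2}$.

By induction on its choices, the method behaves identically on the arrays $1+\nu/2$ and $1-\nu/2$. By Lemma 10(1), their true answers differ by at least $b^{-\ell-2}>2\epsilon$ on average. So one of them has $\mathrm{Err}_1>\epsilon$.

For the upper bound, use the partitions of Theorem 6 for the constant array, with error $2\epsilon/3$ and with $\min\{Q,Q_0\}$ partitions. Answer from any nonnegative array with the stored counts. An uncovered piece has volume below $2^{-L}$, and hence mass below $\frac32 2^{-L}$. The rest of that proof is unchanged. ∎

## 4 Smooth data and benchmarks

### 4.1 Individual Densities

The array of Section 3.3 oscillates at scales that depend on $\epsilon$. We now show that the covering exponent also governs a fixed smooth density.

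Say that $A$ has a *$d$-way interaction* if $\partial_1\cdots\partial_d\Phi'(A)$ is not identically zero. For maximum entropy, this says that $\ln A$ is not a sum of functions that each omit an attribute.

**Theorem 13** *Let $A$ be a positive $C^d$ density on $[0,1]^d$, and consider histograms of degree 0.*

1. *If $A$ has a $d$-way interaction, then under the $\Phi$-rule every histogram with $B\ge2$ buckets and overlap at most $Q$ has*
$$\mathrm{Err}_\infty=\Omega\big(B^{-2/\gamma(d,Q)}/\log^{O(1)}B\big).$$

2. *For least squares and fixed $Q$, there are histograms with at most $B$ buckets, overlap at most $Q$, and $\mathrm{Err}_\infty=O(B^{-2/\gamma(d,Q)})$.*

**Proof.** *Part 1.* Let $F=\Phi'(A)$, and choose a cube $Z$ on which $|\partial_1\cdots\partial_dF|\ge c>0$. Take $b=2$. Let $\ell>d$ be least such that the exceptional volume in Lemma 7 is at most $\mathrm{vol}(Z)/2$. Then $\ell=O(\log B)$ and $2^{\gamma\ell}=O(B\log^{d-1}B)$.

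Some shape $a$ of sum $\ell$ has
$$\mathrm{vol}(U_a\cap Z)\ge\rho=\frac{\mathrm{vol}(Z)}{2(\ell+1)^{d-1}}.$$
Apply Lemma 8 with $U=U_a\cap Z$ and $h=2$. Put $\eta=\rho^{2^d}$ and $\theta=\eta/(4d)$. With probability at least $\eta-2d\theta=\eta/2$, the grid lies in $U$ and $|x_{i1}-x_{i2}|\ge\theta2^{-a_i}$ for all $i$.

The mixed difference $DF$ is, up to sign, the integral of $\partial_1\cdots\partial_dF$ over the box spanned by the grid. On this event the box lies in $Z$, so $|DF|\ge c\theta^d2^{-\ell}$. We obtain an invisible $\nu$ with $\langle\nu,F\rangle=\Omega(2^{-\ell}/\ell^{O(1)})$. Lemma 9 and (1) give $\mathrm{Err}_\infty=\Omega(4^{-\ell}/\ell^{O(1)})$, as claimed.

*Part 2.* Use the notation of Section 2.3. Let partition $j$ be the regular grid with $2^{k_i^j}$ intervals on attribute $i$. There are at most $Q2^{\gamma L+d}$ buckets.

On one attribute, let $E_l$ average over the dyadic intervals of length $2^{-l}$, and let $E_\infty$ be the identity. Put $T_0=E_{0^+}$, and $T_l=E_{l^+}-E_l$ for each positive finite level $l$. For a vector $l$ of finite levels, let $T_l$ be the tensor product of these operators. The $T_l$ are mutually orthogonal projections that sum to the identity, and there are at most $(Q+1)^d$ of them.

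If $l$ is covered, the range of $T_l$ lies in the span of the bucket indicators. If $l$ is not covered, then for every $j$ some $i$ has $l_i\ge k^j_i$, so $T_l$ annihilates every bucket indicator. Hence the orthogonal projection $G$ of $A$ onto this span satisfies
$$A-G=\sum_{l\text{ not covered}}T_lA .$$

On one attribute and for $l>0$, $T_lf$ is an integral of $f'$ against a kernel of $L_1$ norm at most $2^{-l}$. Also, $T_l$ maps the indicator of an interval to a function bounded by 1 and supported on at most two intervals of length $2^{-l}$. Taking products,
$$\|T_lA\|_\infty=O(2^{-|l|}),\qquad\|T_l1_q\|_1\le2^{d-|l|}.$$
By (3), $\|A-G\|_\infty=O(2^{-L})$. So $G$ is positive for large $L$, and it is then the least-squares estimate. Finally,
$$|\langle A-G,1_q\rangle|\le\sum_{l\text{ not covered}}|\langle T_lA,T_l1_q\rangle|=O(4^{-L}).$$
Take the largest $L$ that the budget $B$ allows. ∎

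### 4.2 Samples and Free Values

We compare the bounds above with two other summaries of $O(B)$ numbers.

- **Random samples.** A sample of $B$ records has expected maximum error $O(B^{-1/2})$ on every distribution [11]. In the worst case, this beats the optimal classical histogram when $d\ge3$. By Theorem 3, when $d\ge5$ it beats the optimal classical histogram on every density covered by that theorem, for all large $B$. By Theorem 13 and Lemma 5, the same holds for overlap $Q\ge2$ on every positive $C^d$ density with a $d$-way interaction, whenever $d>8\lceil\log Q\rceil$.

- **Free values.** The reoptimization step of [9] lets a bucket store a value other than its average. For every probability measure on the cube and every $N\ge2$, there are $N$ points whose empirical measure matches it on all boxes $[0,x]$ to within $O(N^{-1}\log^{d-1/2}N)$ [1; 15, Section 2.1]. Inclusion–exclusion extends this to all ranges. For an array, round these points up to the grid and isolate each in a bucket of its own, using at most $2dN+1$ buckets in all. Give each such bucket the mass of its points, and the other buckets zero. Thus one partition with free nonnegative values attains error $\epsilon$ with $O(\epsilon^{-1}\log^{d-1/2}(1/\epsilon))$ buckets, against $\Theta(\epsilon^{-d})$ for true averages. This comparison lets the boundaries change too. It does not bound the gain from reoptimizing the values on a given partition.

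## 5 Conclusions

We have determined the worst-case size of range-optimal histograms on any fixed number of attributes, up to constant factors for classical histograms and up to polylogarithmic factors for every overlap. For histograms that store true statistics and use a convex answering rule, the exponent is $\gamma(d,Q)$. Better boundaries, nesting, moments of bounded degree and lower-dimensional marginals cannot reduce it. Overlap reduces it, but at first only by a factor of about $\log Q$. Freeing the stored values along with the boundaries brings it down to 1.

Our bounds are asymptotic in $\epsilon$, and their constants grow quickly with $d$. It would be useful to have bounds for growing $d$ and moderate $\epsilon$. Other open questions are the logarithmic factors when $d\ge3$ and $Q\ge2$, the exact value of $\gamma(d,Q)$ for small $d$ and $Q$, and whether maximum entropy also attains the rate of Theorem 13(2).
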